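# A short complexity proof for AET-based interior-point algorithms for $P_*(\kappa)$ symmetric cone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay and Rigó bounded the number of iterations of a family of full Nesterov–Todd step algorithms for Cartesian $P_*(\kappa)$ horizontal linear complementarity problems over symmetric cones, started at a strictly feasible point near the central path. We give a short proof of their theorem, with the same class of algebraically equivalent transformations (AET) and the same parameters. It rests on one observation: the midpoint of the two scaled new iterates dominates the identity element. Only basic facts about Euclidean Jordan algebras are quoted. We obtain exactly the stated bound whenever the accuracy parameter is at most one eighth of the initial gap. For larger accuracy parameters we obtain it with at most one additional iteration, and an example shows that this correction is necessary.

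**JEL code:** C61

**Keywords.** Interior-point algorithms; horizontal linear complementarity problem; symmetric cones; AET functions; full Nesterov–Todd step

## 1. Introduction

Interior-point algorithms (IPAs) solve linear complementarity problems (LCPs) with a $P_*(\kappa)$-matrix in a number of iterations polynomial in $\kappa$ and the input size, as shown by Kojima et al. [10]. The work of Nesterov and Todd [13], Faybusovich [6] and Schmieta and Alizadeh [15] carried primal-dual methods from the nonnegative orthant to symmetric cones. The two lines meet in the Cartesian symmetric cone horizontal linear complementarity problem (SCHLCP) of Asadi et al. [2].

Darvay [3] obtained new search directions by applying a function $\varphi$ to the centering equation before linearizing it. This is called an algebraically equivalent transformation (AET). Particular functions were analysed over symmetric cones by Wang and Bai [17] and by Asadi et al. [1]. Illés et al. [8] treated a whole class of functions for $P_*(\kappa)$-LCPs. Darvay and Rigó [4] modified that class and extended the analysis to the Cartesian $P_*(\kappa)$-SCHLCP. More recently, Lee and Yun [11] used the class of [8] in an infeasible IPA, and Ma et al. [12] gave a short analysis of a modified Newton step, along with a bound of better order in $\kappa$. These last two papers concern the orthant and other algorithms.

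Our purpose is to give a simpler proof of the main result of Darvay and Rigó, [4, Theorem 5.1]. Theirs is the only earlier proof of it that we know. It consists of eleven lemmas, four of which are quoted from [1, 16, 17], and it imports a further eigenvalue estimate from [1]. Strict feasibility is obtained there, as in [11, 17], by a continuity argument along the step.

We write the scaled new iterates as $z+h$ and $z-h$. After completing a square, the second condition defining the AET class says that, near the central path, $z$ dominates the identity $e$ and $z^2-e$ has small trace. The $P_*(\kappa)$-property says that $h$ is small. Strict feasibility is then immediate. The gap and the proximity are read off from $(z+h)\circ(z-h)=z^2-h^2$ by taking a trace and a norm. This removes the continuity argument, the similarity theorem for scaled vectors, the separate estimate of the smallest eigenvalue and the separate upper bound for the inner product of the directions.

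Several ingredients are not new. Working with the sum and the difference of the scaled directions is standard [3, 14]. For $\varphi(t)=\sqrt t$ one has $z=e$, and the product formula is that of [3, 17]. The inequality $z^2\succeq e$ occurs, in expanded form, in the proof of [4, Lemma 5.3]. What we add is the passage to $z\succeq e$ and the analysis built on it. Lemmas 5.1 and 5.2 below are known, and we prove both in full.

We also correct the count in [4] by one iteration for coarse accuracies; see Theorem 5.1 and Example 5.1. All our comments on [4] refer to the working paper. We have not consulted its later journal version.

Section 2 states the problem, Section 3 recalls the AET class and the search directions, and Section 4 gives the algorithm. The whole proof is in Section 5, and Section 6 concludes. The Appendix lists the facts (J1)–(J5) about Euclidean Jordan algebras that we use.

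## 2. The Cartesian $P_*(\kappa)$-SCHLCP and its central path

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of Euclidean Jordan algebras, with rank $r$, identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$, the Frobenius norm. We write $x\succeq s$ if $x-s\in\mathcal K$, and $x\succ s$ if $x-s\in\operatorname{int}\mathcal K$.

Given linear operators $Q,R:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the problem asks for $x,s$ with
$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x,s\succeq0. \tag{SCHLCP}$$
Throughout, $(Q,R)$ has the $P_*(\kappa)$-property for some $\kappa\ge0$:
$$Qx+Rs=0\quad\Longrightarrow\quad \langle x,s\rangle+4\kappa\sum_{i=1}^m\max\{\langle x^{(i)},s^{(i)}\rangle,0\}\ge0. \tag{2.1}$$
A pair is *strictly feasible* if $Qx+Rs=q$ and $x,s\succ0$. The central path consists of the strictly feasible pairs with $x\circ s=\mu e$ for some $\mu>0$.

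For $x,s\succ0$, let $w$ be the Nesterov–Todd (NT) scaling point from (J5), and put $G=P(w^{1/2})$, where $P$ is the quadratic representation. The operator $G$ is self-adjoint, acts separately on each $\mathcal V_i$, and maps $\operatorname{int}\mathcal K$ onto itself. For $\mu>0$, the *scaled vector* $v=v(x,s;\mu)\succ0$ is determined by
$$(x,s)=\sqrt\mu\,(Gv,\;G^{-1}v). \tag{2.2}$$
Note that $G$ does not depend on $\mu$.

## 3. The class of AET functions and the search directions

Let $0\le\xi<1$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$. (The domain is written $(\xi,\infty)$ in [4], but the conditions there evaluate $\varphi$ at $t^2$ for all $t>\xi$.) Put
$$g(t)=\frac{\varphi(1)-\varphi(t^2)}{2t\,\varphi'(t^2)},\qquad t>\xi .$$

**Definition 3.1** ([4, Definition 3.1])**.** The function $\varphi$ belongs to the *AET class*, with constants $L_1,L_2>0$, if for all $t>\xi$
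$$|g(t)|\le L_1|1-t^2|, \tag{AET1}$$
$$2tg(t)-L_2\,g(t)^2\le 1-t^2\le 2tg(t)+g(t)^2. \tag{AET2}$$

Here (AET2) is the condition of [4] divided by $4t^2\varphi'(t^2)^2$. Completing the square turns it into
$$0\le\bigl(t+g(t)\bigr)^2-1\le(L_2+1)\,g(t)^2. \tag{3.1}$$

Let $(x,s)$ be strictly feasible with $\lambda_{\min}(v)>\xi$, so that $g(v)$ is defined by (J1). The scaled search directions solve
$$QGd_x+RG^{-1}d_s=0,\qquad d_x+d_s=2g(v). \tag{3.2}$$
This is system (3.6) of [4], where $2g(v)$ is called $p_v$. The full NT step leads to
$$(x^+,s^+)=\sqrt\mu\,\bigl(G(v+d_x),\;G^{-1}(v+d_s)\bigr). \tag{3.3}$$
By the first equation of (3.2), $Qx^++Rs^+=q$.

## 4. The interior-point algorithm

Proximity to the central path is measured by
$$\delta(x,s;\mu)=\|g(v)\|=\tfrac12\|p_v\|.$$
Let $\mathcal N(\tau,\mu)$ be the set of strictly feasible pairs for which $\delta(x,s;\mu)$ is defined, that is, $\lambda_{\min}(v)>\xi$, and is at most $\tau$.

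**Algorithm 4.1** (Darvay and Rigó [4])

> **Input:** $\varphi$ in the AET class, $\varepsilon>0$, $\theta\in(0,1)$, $\tau>0$, $\mu^0>0$ and $(x^0,s^0)\in\mathcal N(\tau,\mu^0)$.
>
> Set $k:=0$. While $\langle x^k,s^k\rangle>\varepsilon$:
> 1. solve (3.2) at $(x^k,s^k;\mu^k)$;
> 2. let $(x^{k+1},s^{k+1})$ be the pair (3.3);
> 3. set $\mu^{k+1}:=(1-\theta)\mu^k$ and $k:=k+1$.

In [4] it is also assumed that $x^0\circ s^0\succ\xi^2\mu^0e$. We need only that $\delta(x^0,s^0;\mu^0)$ is defined. This is implicit in the hypothesis $\delta(x^0,s^0;\mu^0)\le\tau$, and it also follows from that additional assumption (see the end of the Appendix).

## 5. Complexity analysis

The first lemma is the usual $P_*(\kappa)$ estimate, which goes back to [10]; see also [1, Lemma 5.1].

**Lemma 5.1.** *If $QGd_x+RG^{-1}d_s=0$, then*
$$\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2 .$$
*Consequently, (3.2) has exactly one solution.*

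*Proof.* For each block,
$$\langle (Gd_x)^{(i)},(G^{-1}d_s)^{(i)}\rangle=\langle d_x^{(i)},d_s^{(i)}\rangle\le\tfrac14\|d_x^{(i)}+d_s^{(i)}\|^2 .$$
Hence (2.1) gives $-\langle d_x,d_s\rangle\le\kappa\|d_x+d_s\|^2$. The inequality follows from $\|d_x-d_s\|^2=\|d_x+d_s\|^2-4\langle d_x,d_s\rangle$. It shows that the square linear system (3.2) has trivial kernel. ∎

The second lemma says that the NT scaling brings the Jordan product closest to $e$. It is a form of the norm inequality in [15, Lemma 30]; see [7, Theorem 4.2] for a majorization version. The sum of squares in the proof is the familiar argument for Kadison's inequality [9].

**Lemma 5.2.** *Let $x,s\succ0$, $\mu>0$ and $v=v(x,s;\mu)$. If $(x,s)=\sqrt\mu\,(P(u)a,P(u)^{-1}b)$ with $u$ invertible, then*
$$\|v^2-e\|\le\|a\circ b-e\|.$$

*Proof.* By (J2) and (J4), the numbers $\langle a,b\rangle$ and $\langle b,P(a)b\rangle$ do not change when $(a,b)$ is replaced by $(P(u)a,P(u)^{-1}b)$. Both $(a,b)$ and $(v,v)$ are sent to $(x,s)/\sqrt\mu$ by maps of this form. With $y=a\circ b$, we therefore have $\operatorname{tr}(v^2)=\operatorname{tr}(y)$ and
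$$\|v^2\|^2=\langle v,P(v)v\rangle=\langle b,P(a)b\rangle=2\|y\|^2-\langle a^2,b^2\rangle .$$
Let $a=\sum_i\lambda_ic_i$ be a spectral decomposition. Two squares have a nonnegative inner product by (J3), so
$$0\le\sum_i\langle c_i,(\lambda_ib-y)^2\rangle=\langle a^2,b^2\rangle-2\langle a,b\circ y\rangle+\|y\|^2=\langle a^2,b^2\rangle-\|y\|^2 .$$
Thus $\|v^2\|\le\|y\|$. Since the traces agree, $\|v^2-e\|\le\|y-e\|$. ∎

The third lemma contains everything we need about one step.

**Lemma 5.3.** *Let $\varphi$ satisfy (AET2). Let $(x,s)$ be strictly feasible, with $\lambda_{\min}(v)>\xi$ and $(1+4\kappa)\delta^2<1$, where $\delta=\delta(x,s;\mu)$. Then $(x^+,s^+)$ is strictly feasible and, with $\bar v=v(x^+,s^+;\mu)$,*
$$\langle x^+,s^+\rangle\le\mu\bigl(r+(L_2+1)\delta^2\bigr),\qquad \|\bar v^2-e\|\le(L_2+2+4\kappa)\delta^2 .$$

*Proof.* Put $z=v+g(v)$ and $h=\frac12(d_x-d_s)$, so that
$$v+d_x=z+h,\qquad v+d_s=z-h .$$
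The eigenvalues of $z$ are the numbers $t+g(t)$, where $t>0$ runs over the eigenvalues of $v$. Each has absolute value at least $1$ by (3.1). Each also exceeds $-1$, because $|g(t)|\le\delta<1$. Hence all of them are at least $1$. Summing (3.1) over the eigenvalues of $v$ and using Lemma 5.1, we obtain
$$z\succeq e,\qquad \operatorname{tr}(z^2-e)\le(L_2+1)\delta^2,\qquad \operatorname{tr}(h^2)=\|h\|^2\le(1+4\kappa)\delta^2<1. \tag{5.1}$$
In particular $z\pm h\succeq e\pm h\succ0$, so the pair (3.3) is strictly feasible.

Since the Jordan product is commutative,
$$(z+h)\circ(z-h)-e=(z^2-e)-h^2. \tag{5.2}$$
The left side has trace $\langle x^+,s^+\rangle/\mu-r$. By Lemma 5.2 applied to (3.3), its norm is at least $\|\bar v^2-e\|$. On the right, $z^2-e$ and $h^2$ lie in $\mathcal K$, where the norm is at most the trace. So the right side has trace at most $\operatorname{tr}(z^2-e)$ and norm at most $\operatorname{tr}(z^2-e)+\operatorname{tr}(h^2)$. Both estimates now follow from (5.1). ∎

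We can now prove the main result.

**Theorem 5.1.** *Let $(Q,R)$ have the $P_*(\kappa)$-property and let $\varphi$ satisfy (AET1) and (AET2). Put $L_3=\max\{1,L_2\}$, $L_4=\max\{L_1,\frac14\}$ and*
$$\tau=\frac{\sqrt{1-\xi^2}}{4L_4(L_3+2+4\kappa)},\qquad \theta=\frac{\sqrt{1-\xi^2}}{16L_4^2(L_3+2+4\kappa)\sqrt r}.$$
*Let $(x^0,s^0)\in\mathcal N(\tau,\mu^0)$ with $\mu^0=\langle x^0,s^0\rangle/r$. Let $0<\varepsilon<\langle x^0,s^0\rangle$ (otherwise no iteration is performed), and put*
$$\Lambda=\log\frac{\mu^0\left(r+\frac{L_2+1}{9}\right)}{\varepsilon},\qquad N=\left\lceil\frac{\Lambda}{\theta}\right\rceil=\left\lceil\frac{16L_4^2(L_3+2+4\kappa)}{\sqrt{1-\xi^2}}\,\sqrt r\,\Lambda\right\rceil .$$
*Then Algorithm 4.1 is well defined, every iterate $(x^k,s^k)$ lies in $\mathcal N(\tau,\mu^k)$, and the number of iterations is at most*
$$\left\lceil\frac\Lambda\theta+1-\frac\Lambda2\right\rceil. \tag{5.3}$$
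*This is at most $N$ whenever $\Lambda\ge2$, in particular whenever $\varepsilon\le\langle x^0,s^0\rangle/8$. It is at most $N+1$ in all cases.*

*Proof.* Put $C=L_3+2+4\kappa$. From $C\ge3$ and $4L_4\ge1$ we get
$$\theta\le\tau\le\frac13,\qquad C\tau^2<1-\xi^2,\qquad C\tau^2\le\theta\sqrt r=\frac{\tau}{4L_4}. \tag{5.4}$$

Let $(x,s)\in\mathcal N(\tau,\mu)$. The step exists by Lemma 5.1, and Lemma 5.3 applies because $(1+4\kappa)\tau^2\le C\tau^2<1$. So $(x^+,s^+)$ is strictly feasible and
$$\|\bar v^2-e\|\le C\tau^2<1-\xi^2 .$$
All eigenvalues of $\bar v$ therefore exceed $\xi$. The same holds for $\bar v/\sqrt{1-\theta}$, which is the scaled vector after the update of $\mu$. Applying (AET1) to each of its eigenvalues and using (5.4), we find
$$\delta\bigl(x^+,s^+;(1-\theta)\mu\bigr)\le L_4\left\|\frac{\bar v^2}{1-\theta}-e\right\|\le\frac{L_4\,(C\tau^2+\theta\sqrt r)}{1-\theta}\le\frac{\tau}{2(1-\theta)}\le\tau .$$
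By induction, $(x^k,s^k)\in\mathcal N(\tau,\mu^k)$ for every iterate.

For $k\ge1$, the pair $(x^k,s^k)$ is computed with the parameter $\mu^{k-1}$. Lemma 5.3 and $\tau\le\frac13$ give
$$\langle x^k,s^k\rangle\le(1-\theta)^{k-1}\mu^0\Bigl(r+\frac{L_2+1}9\Bigr)=(1-\theta)^{k-1}\exp(\Lambda)\,\varepsilon .$$
Moreover,
$$-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}{j}\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\Bigl(\frac1\theta-\frac12\Bigr)^{-1}.$$
So the gap is at most $\varepsilon$ once $k-1\ge\Lambda\left(\frac1\theta-\frac12\right)$, which proves (5.3). The last two assertions follow from $\log8>2$ and $\Lambda>0$. ∎

In [4, Theorem 5.1] the bound $N$ is stated with no condition on $\varepsilon$. The difference arises in the proof of [4, Lemma 5.11], where the gap of the $k$th iterate is estimated with $\mu^k$ instead of $\mu^{k-1}$. The following example, which is not part of the proof, shows that the condition $\Lambda\ge2$ cannot be dropped and that its constant cannot be lowered.

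**Example 5.1.** Take $\mathcal V=\mathbb R^r$, $Q=I$, $R=-I$, $q=0$, $\kappa=0$ and $x^0=s^0=e$. Let $\varphi(t)=\sqrt t$, so that $g(t)=1-t$. We may take $\xi=0$ and $L_1=L_2=1$, which gives $\theta=1/(48\sqrt r)$. Every step has $G=I$, $z=e$ and $h=0$. Hence
$$\langle x^k,s^k\rangle=r(1-\theta)^{k-1}\qquad(k\ge1).$$
For $r=10^4$ and $\varepsilon=r-1$ we have $0<\Lambda<\frac{11}{9\cdot9999}<\frac1{4800}=\theta$, so $N=1$. However, the gap after one iteration is still $r>\varepsilon$.

More generally, fix $\gamma\in(0,2)$ and choose $\varepsilon$ so that $\Lambda=\theta\lceil\gamma/\theta\rceil$. As $r\to\infty$ we have $\Lambda=N\theta\to\gamma$ and
$$\log\frac{\langle x^N,s^N\rangle}{\varepsilon}=N\theta+(N-1)\log(1-\theta)-\log\Bigl(1+\frac2{9r}\Bigr)=\Bigl(1-\frac\gamma2\Bigr)\theta+O(\theta^2).$$
This is positive for large $r$, so $N+1$ iterations are needed.

## 6. Conclusions and further research

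Near the central path, condition (AET2) places the midpoint of the scaled new iterates above $e$ and within second order of it. With this reading, the identity (5.2) and the bounds (5.1) yield the theorem of Darvay and Rigó with its original parameters, apart from one unavoidable extra iteration at coarse accuracies.

The function $\varphi$ enters the proof only through (AET1) and (3.1). Theorem 5.1 therefore holds for every function $g$ on $(\xi,\infty)$ with these two properties, continuous or not. It remains to be seen whether the midpoint argument also shortens the analysis of infeasible methods such as [11], and whether the weighted norms of [12] have a counterpart over symmetric cones.

## Appendix

A Euclidean Jordan algebra is a finite-dimensional real vector space with a commutative bilinear product $\circ$ and an identity $e$, which satisfies $x\circ(x^2\circ y)=x^2\circ(x\circ y)$ and admits an associative inner product. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. In a Cartesian product these operators act blockwise. Facts (J1)–(J4) are in [5, Chapters II and III]. For (J5), which is needed to define the algorithm, see [6, 13].

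**(J1)** Every $x$ can be written as $x=\sum_{i=1}^r\lambda_ic_i$, where the $c_i$ are primitive idempotents with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_ic_i=e$. The $\lambda_i$ are the eigenvalues of $x$, and $\operatorname{tr}(x)=\sum_i\lambda_i$. For a real function $\psi$ defined at the eigenvalues, one sets $\psi(x)=\sum_i\psi(\lambda_i)c_i$.

**(J2)** The form $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ is an inner product, and $\langle x\circ y,u\rangle=\langle x,y\circ u\rangle$. Thus $L(x)$ and $P(x)$ are self-adjoint, and $\|x\|^2=\sum_i\lambda_i^2$.

**(J3)** The cone of squares $\mathcal K$ is convex and self-dual. An element lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (positive).

**(J4)** If $u$ is invertible, then $P(u)$ is invertible and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $P(P(u)x)=P(u)P(x)P(u)$ for all $x$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$ for invertible $x$.

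**(J5)** For $x,s\succ0$ there is a unique $w\succ0$ with $P(w)s=x$. One has $P(w)=P(w^{1/2})^2$.

Finally, we check the claim made after Algorithm 4.1: if $x,s\succ0$ and $x\circ s\succ\xi^2\mu e$, then $\lambda_{\min}(v)>\xi$. Let $y=s-\xi^2\mu x^{-1}$ have the spectral decomposition $\sum_i\lambda_ic_i$. Since $x\circ y\succ0$, we have $0<\langle x\circ y,c_i\rangle=\lambda_i\langle x,c_i\rangle$ for every $i$, so $y\succ0$. By (2.2) and (J4), $v-\xi^2v^{-1}=Gy/\sqrt\mu\succ0$, which gives the claim.
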